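\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Power-law gaps to capacity for sparse superposition codes beyond rotational invariant coding matrices}
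\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse superposition codes are used on binary input channels by transmitting the signs of the codeword. Liu, Fu, Barbier and Hou predicted which rotational invariant coding matrices then reach the capacity as the section size $B$ grows. We ask how small the gap to capacity can be at a given $B$, under optimal decoding, when the matrix is unrestricted. On symmetric channels of capacity at most $0.07$ bits we prove that \emph{every} choice of real matrices leaves a gap of order at least $B^{-14}$, so that no fixed section size suffices. For matrices with i.i.d.\ rows the restriction on the capacity disappears and the bound improves to $B^{-3}$. It improves to $B^{-0.284}$ for mixtures of rows with independent symmetric unimodal entries, identically distributed within each section. On the erasure channel, an ensemble of this last class built on min-wise hashing has gap at most $B^{-0.278}$ for large $B$. It outperforms all rotational invariant ensembles, whose gap for large $B$ is at least $B^{-0.16}$ whatever the spectrum.
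\end{abstract}

\section{Introduction}
Sparse superposition (SS) codes were designed for the Gaussian channel, where they reach the capacity under optimal \cite{JB} and under message-passing decoding \cite{BK,RGV}. They were carried over to binary input channels in \cite{BDM,BBD}. After a similar study for Gaussian noise \cite{HLFB}, Liu, Fu, Barbier and Hou \cite{LFBH} asked which coding matrix should be used on such channels. Their replica analysis of rotational invariant ensembles predicts that there is no error floor at any section size $B$, and that the information-theoretic threshold $R_{\rm IT}$ tends to the capacity $C$ as $B\to\infty$ when the spectrum becomes flat. For $B=2,4,8$ they find that row-orthogonal matrices have a higher threshold than Gaussian ones.

Without an error floor, what a large $B$ buys under optimal decoding is a small gap $C-R_{\rm IT}$. One may then ask how much of this gap a better matrix can remove, and whether it can remove all of it. The later rigorous works \cite{Xu,LXH}, like the gap estimates of \cite{RV}, are achievability results for particular ensembles. We know of no earlier lower bound on the gap that holds for all matrices.

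We give such a bound, and an example. On sufficiently noisy symmetric channels no matrix does better than a power of $B$ (Result~\ref{r:all}). For matrices with i.i.d.\ rows this holds on all symmetric channels (Result~\ref{r:iid}). However, the power does depend on the matrix. On the erasure channel, ``min-hash'' matrices reach a small gap $\Delta$ with $B=O(\Delta^{-3.6})$ (Result~\ref{r:mh}), whereas every rotational invariant ensemble needs $B\ge\Delta^{-6.25}$ once $B$ is large (Result~\ref{r:rot}). Within the class of unimodal ensembles defined below, $3.6$ cannot be replaced by $3.5$.

Two limitations should be kept in mind. We do not prove the bound for all matrices when $C>0.07$. Also, the example concerns large $B$ and optimal decoding: it gives no efficient decoder and says nothing about the small sections simulated in \cite{LFBH}.

Our lower bounds play the role that the bounds on parity-check density \cite{Gal,SU} play for sparse graph codes. The proofs do not use the replica method. They start from the principle that the output of a code close to capacity is nearly i.i.d., combined with a transport inequality as in \cite{PV}. We show that a code whose bits correlate with individual sections violates this principle. Signs of linear forms always have such correlations. On the Boolean cube this is a theorem of Gotsman and Linial \cite{GL}, refined in \cite{KK,FW}, and we prove the section-wise version that we need. The example borrows one-bit min-wise hashing \cite{Bro,LK} from similarity estimation, and removes its error floor with a few extra rows, in the spirit of Raptor codes \cite{Sho}. Codes made of sparse majority gates were studied, with a different aim, in \cite{RP}.

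The \emph{message} $\bx\in\{0,1\}^N$, $N=LB$, consists of $L$ \emph{sections} of size $B\ge2$. Section $l$ contains a single one, in position $X_l$, and the $X_l$ are independent and uniform in $[B]=\{1,\dots,B\}$. Given a \emph{coding matrix} $\bA\in\mathbb{R}^{M\times N}$, the transmitted word is
\[
\bc=\sign(\bA\bx)\in\{\pm1\}^M,\qquad \sign(0):=1 .
\]
Power allocations and non-zero quantization thresholds can be absorbed in $\bA$. We set $b:=\log_2B$, so that the rate is $Lb/M$. The output $\by$ comes from a binary input memoryless symmetric (BMS) channel of capacity $C\in(0,1]$, such as the erasure (BEC) or the binary symmetric (BSC) channel. Rates are in bits, while entropies and divergences are in nats.

An \emph{ensemble} specifies a law of $\bA$, possibly deterministic, for each $(L,M)$. We consider in particular the following classes.
\begin{itemize}
\item \emph{Rotational invariant}: $\bA\bO$ has the law of $\bA$ for all orthogonal $\bO$. This includes the ensembles of \cite{LFBH}.
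\item \emph{Unimodal}: the rows are i.i.d. Given a random ``type'' attached to a row, its entries are independent. Those in one section either all vanish or share a density that is even and non-increasing on $(0,\infty)$. Gaussian, Laplace and Cauchy entries with any power allocation across sections are examples.
\end{itemize}
At fixed $B$, a rate $R>0$ is \emph{achievable} if, along some sequence with $L\to\infty$ and $Lb/M\to R$, a decoder knowing $(\by,\bA)$ errs on a vanishing expected fraction of the sections. Equivalently, the minimum mean-square error per section vanishes. The threshold $R_{\rm IT}$ is the supremum of the achievable rates (zero if there is none), and the \emph{gap} is $\Delta(B):=C-R_{\rm IT}$.

\section{Min-hash coding matrices for SS codes}
The \emph{min-hash ensemble} has i.i.d.\ rows. With probability $1/b$ a row has i.i.d.\ standard Gaussian entries. Otherwise it is a \emph{min-hash row}, with entries $\sigma_jU_j^{N^4}$, where the $\sigma_j$ are uniform signs and the $U_j$ are uniform in $[0,1]$, all independent. This ensemble is unimodal. The large exponent only serves to make the largest term dominate each sum, so that a min-hash bit can be computed by comparisons.

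\begin{theorem}\label{r:mh}
Let $\kappa_0:=1-1/(2\ln2)=0.2786\ldots$ There is an absolute constant $B_0$ such that, for $B\ge B_0$ and on every BEC, the min-hash ensemble has vanishing block error probability at rate $C(1-B^{-\kappa_0})$. Hence $\Delta(B)\le C B^{-\kappa_0}$.
\end{theorem}

\begin{proof}
Two given entries of a min-hash row have magnitudes within a factor $2$ with probability at most $N^{-4}$. So, outside an event of probability at most $MN^{-2}\to0$, each entry of such a row exceeds in magnitude the sum of all smaller ones. We may therefore analyse the code in which a min-hash row outputs $\sigma_j$, where $j$ maximizes $U_j$ over the support of $\bx$.

Take two messages that agree in $qL$ sections. The maximizer over the union of their supports lies in the intersection with probability $q/(2-q)$. Otherwise the two bits are independent. The bits thus agree with probability $1/(2-q)$. For a Gaussian row this probability is $1-\arccos(q)/\pi$.

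The number of unerased symbols per section tends to $b/(1-B^{-\kappa_0})>b(1+B^{-\kappa_0})$. With probability tending to one, they include at least $L$ Gaussian rows and $(b-1+\delta)L$ min-hash rows, where $\delta:=(b-1)B^{-\kappa_0}$. Given this, the expected number of wrong messages consistent with $\by$ is at most $\sum_{k<L}e^{LF(k/L)}$, where
\begin{align*}
F(q)&:=h(q)+r(q)-(b-1)g(q)-\delta\ln(2-q),\\
g(q)&:=q\ln2+\ln(1-q/2),\\
r(q)&:=(1-q)\ln2+\ln(1-\arccos(q)/\pi),
\end{align*}
and $h(q)\le q\ln(e/q)$ is the binary entropy. The function $g$ is strictly concave, vanishes at $0$ and $1$, and satisfies $g(q)\ge q\kappa_0\ln2-q^2/2$. Also $r(q)\le q$. We distinguish three ranges.

\noindent\textbf{Large overlap}: Since $\arccos q\ge\sqrt{2(1-q)}$, there is an absolute $q_1\in(0,1)$ such that $F\le h+r\le-\frac14\sqrt{1-q}$ on $[q_1,1]$. These terms contribute at most $Le^{-\sqrt L/4}$.

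\noindent\textbf{Intermediate overlap}: On $[1/b,q_1]$, concavity gives $F(q)\le q[\ln(e^2b)-(b-1)g(q_1)/q_1]$. This is at most $-1/b$ for large $b$.

\noindent\textbf{Small overlap}: On $[0,1/b]$ we have $F(q)\le q\ln(K/q)-\delta\ln\frac32$, with
\[
K:=e^{5/2}\,2^{-(b-1)\kappa_0}=2e^2B^{-\kappa_0}.
\]
As $q\ln(K/q)\le K/e$, we get $F\le(2e-(b-1)\ln\frac32)B^{-\kappa_0}$, which is negative for $b\ge15$.

The sum therefore vanishes as $L\to\infty$.
\end{proof}

\section{Analysis by the entropy deficit}
For a random $\bc\in\{\pm1\}^M$, let $T\subseteq[M]$ contain each index independently with probability $\gamma$. The \emph{deficit} of $\bc$ is
\[
\cD_\gamma(\bc):=\E_T\big[\,|T|\ln2-H(\bc_T)\big]\ge0 .
\]
It is the Kullback--Leibler divergence between the outputs of a BEC of capacity $\gamma$ fed with $\bc$ and with a uniform word. In particular $\cD_\gamma(\bc)\le M\ln2-H(\bc)$. For an SS code the deficit is computed at fixed $\bA$.

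\subsection{Two comparisons with the erasure channel}
Comparisons of the following kind are standard; see e.g.\ \cite{PW}. We include the short proofs.

\begin{lemma}\label{l:bec}
If $R$ is achievable on a BMS channel of capacity $C$, then $R\le C$ and, along the corresponding sequence,
$\E_\bA\cD_C(\bc)\le(C-R+o(1))M\ln2$.
\end{lemma}
\begin{proof}
Any random bit $c$ satisfies $I(c;y)\le C\,H(c)$. For the BSC, this holds because $I(c;y)$ is a convex function of $H(c)$ by Mrs.\ Gerber's lemma \cite{WZ}, with equality at both endpoints. Every BMS channel is a mixture of BSCs whose index is known to the receiver, so the inequality holds in general. For the BEC of capacity $C$ it is an equality.

Now $I(\bc;\by)=I(\bc;\by_{-\mu})+I(c_\mu;y_\mu|\by_{-\mu})$. Replacing the channel by this BEC one coordinate at a time thus gives $I(\bc;\by)\le CM\ln2-\cD_C(\bc)$ for each $\bA$. By Fano's inequality, $\E_\bA I(\bc;\by)\ge L\ln B-o(L)$.
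\end{proof}

\begin{lemma}\label{l:coup}
Let $0<\gamma<1$ and $\br:=\sqrt\gamma\,\bc+\bxi$, with $\bxi\sim\mathcal N(0,\bI)$ independent of $\bc$. Let $Q$ be the law that $\br$ would have for uniform $\bc$.

(i) There is a coupling of $\br$ with $\br'\sim Q$ such that $\E\|\br-\br'\|^2\le2\cD_\gamma(\bc)/(1-\gamma)$.

(ii) For $0<\eta\le1$, the eigenvalues of $\E\bc\bc^\intercal$ larger than $1+\eta$ sum to at most $64\,\cD_\gamma(\bc)/(\gamma^2\eta^2(1-\gamma))$.
\end{lemma}
\begin{proof}
A bit of mean $m$ has divergence $d(m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)}$ from a uniform bit. After the BEC this becomes $\gamma d(m)$. After the Gaussian channel it becomes $\E\, d(m\theta)\le d(m)\E\theta^2$, where $\theta=\tanh(\sqrt\gamma\, r_1')$. Moreover $\E\theta^2\le2\E\,d(\theta)\le\ln(1+\gamma)\le\gamma$, because $\E\,d(\theta)$ is the mutual information of that channel. The chain rule, applied one coordinate at a time as above, shows that the divergence of $\br$ from $Q$ is at most $\cD_\gamma(\bc)$.

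Talagrand's inequality \cite{OV} states that if $Q$ has density $e^{-V}$ with $\nabla^2V\succeq\lambda\bI$, then $W_2^2(P,Q)\le2D(P\|Q)/\lambda$ for all $P$. Here the density is proportional to $\prod_\mu e^{-r_\mu^2/2}\cosh(\sqrt\gamma r_\mu)$, so $\lambda=1-\gamma$ works. This gives (i).

For (ii), let $\Pi$ project on the eigenspaces in question, let $k$ be its rank and let $t\ge(1+\eta)k$ be the sum of the eigenvalues. Then $\E\|\Pi\br\|^2=\gamma t+k$ and $\E\|\Pi\br'\|^2=\gamma k+k$. Hence
\[
(\E\|\br-\br'\|^2)^{1/2}\ge\sqrt{\gamma t+k}-\sqrt{\gamma k+k}\ge\gamma\eta\sqrt{t/32},
\]
and (ii) follows from (i).
\end{proof}

\subsection{Correlation with the sections forces a deficit}
The \emph{linear weight} of $f:[B]^L\to\{\pm1\}$ is
\[
w(f):=(\E f)^2+\sum_{l\le L}\Var\big(\E[f|X_l]\big)\le1 .
\]
For an encoder $\bc:[B]^L\to\{\pm1\}^M$ we set $w(\bc):=M^{-1}\sum_\mu w(c_\mu)$. The next statement is our main tool. It applies to any encoder.

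\begin{proposition}\label{p:main}
Let $0<\gamma<1$ and $w,\kappa>0$ satisfy
\begin{equation}\label{cond}
(\sqrt\omega+\sqrt\kappa)^2>(1+\gamma)(1+\kappa),\qquad\omega:=\frac{w}{2\ln2}.
\end{equation}
There is $B_0=B_0(\gamma,w,\kappa)$ such that, for $B\ge B_0$, every encoder with $w(\bc)\ge w$ and $Lb\le(\gamma+1/B)M$ has $\cD_\gamma(\bc)\ge MB^{-\kappa}$.
\end{proposition}

The idea is that the noise makes a fraction of about $B^{-\kappa}$ of the transmitted symbols stand out in $\br$. This is more than chance alone produces in $\br'$.

\begin{proof}
Suppose that there are counterexamples with $B\to\infty$. Asymptotic notation refers to this sequence. Since $H(\bc_T)\le L\ln B$, a deficit below $MB^{-\kappa}$ and the rate constraint force $\gamma M=(1+o(1))Lb$. Take $\br,\br'$ from Lemma~\ref{l:coup}, with $\bxi$ independent of $\bx$. Then $\be:=\br-\br'$ has $\E\|\be\|^2=O(MB^{-\kappa})$.

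\noindent\textbf{Test vectors}: Let $\bv_l:=\E[\bc|X_l]-\E\bc$. Bessel's inequality gives $\sum_l\E\bv_l\bv_l^\intercal\preceq\E\bc\bc^\intercal$. Also $\gamma\|\E\bc\|^2=\|\E\be\|^2=o(M)$, so $\sum_l\E\|\bv_l\|^2\ge(w-o(1))M$.

Let $\Pi$ project on the eigenspaces of $\E\bc\bc^\intercal$ with eigenvalue larger than $2$, and put $\bu_l:=(\bI-\Pi)\bv_l$. These vectors are independent and centered, and each takes at most $B$ values. They satisfy $\sum_l\E\bu_l\bu_l^\intercal\preceq2\bI$. By Lemma~\ref{l:coup}(ii), the quantity
\begin{equation}\label{trace}
\Lambda:=\sum_l\E\|\bu_l\|^2=\sum_l\E\langle\bu_l,\bc\rangle
\end{equation}
lies between $(w-o(1))M$ and $M$. Define
\[
\beta:=\sup_{\|\ba\|\le1}\sum_l|\langle\bu_l,\ba\rangle| .
\]
For fixed $\ba$ the sum has mean at most $\sqrt{2L}$. Symmetrization and the contraction principle \cite[Lemma 6.3, Thm.\ 4.12]{LT} each cost a factor $2$. They bound the $L^2$ norm of the supremum of the centered sum by $4(\E\|\sum_l\sigma_l\bu_l\|^2)^{1/2}=4\sqrt\Lambda$, where the $\sigma_l$ are independent uniform signs. Therefore $\E\beta^2\le36M$.

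Let $\hat\bu_l:=\bu_l/\|\bu_l\|$, or $0$ if $\bu_l=0$. Set $m_l:=\sqrt\gamma\langle\hat\bu_l,\bc\rangle$, $n_l:=\langle\hat\bu_l,\bxi\rangle$ and $s_l:=\langle\hat\bu_l,\br'\rangle$. Then
\begin{equation}\label{dec}
m_l+n_l=s_l+\langle\hat\bu_l,\be\rangle .
\end{equation}
The law $Q$ is sub-Gaussian with variance $1+\gamma$. A union bound over the values of $\hat\bu_l$ gives, for $\tau\ge0$,
\begin{equation}\label{tail}
\PP(s_l>\tau)\le Be^{-\tau^2/(2+2\gamma)} .
\end{equation}

\noindent\textbf{Many sections carry a signal}: Let $\tau_0:=2\sqrt{\ln B}$. By \eqref{tail}, $\E(s_l-\tau_0)_+^2\le4$. So \eqref{dec} and the Cauchy--Schwarz inequality yield
\[
\sum_l\E\|\bu_l\|(m_l-\tau_0)_+\le3\sqrt{L\Lambda}+\E[\beta\|\be\|]=o(M).
\]
Put $\nu_l:=\min((m_l)_+,\tau_0)\mathbf 1\{\|\bu_l\|\ge1\}$. By \eqref{trace}, the last display and $L\tau_0=o(M)$, we have $\sum_l\E\|\bu_l\|\nu_l\ge\sqrt\gamma\Lambda-o(M)$. Another use of Cauchy--Schwarz gives
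\[
\sum_l\E\nu_l^2\ge\gamma\Lambda-o(M)\ge(2\omega-o(1))L\ln B .
\]
Fix positive $\omega'<\omega$ and $\kappa'<\kappa$ that still satisfy the inequality in \eqref{cond}, and let $p:=(\omega-\omega')/10$. Because $\nu_l^2\le4\ln B$, the set $\mathcal G:=\{l:\nu_l^2\ge2\omega'\ln B\}$ has $\E|\mathcal G|\ge4pL$.

\noindent\textbf{Selecting columns}: We use the Pietsch factorization \cite[Thm.\ 2.2]{Tro}, as in the proof of the Kashin--Tzafriri theorem given there. It states that any vectors $\bu_l$ can be written as $\bu_l=d_l\mathbf t_l$, where $\sum_ld_l^2=1$ and $\sum_l\langle\mathbf t_l,\ba\rangle^2\le\frac\pi2\beta^2\|\ba\|^2$ for all $\ba$.

Apply it for each value of $\bx$. Remove from $\mathcal G$ the at most $pL$ indices with $d_l^2>1/(pL)$. Remove all indices if $\beta^2>36M/p$, which has probability at most $p$. The remaining set $\mathcal G'$ depends only on $\bx$, and $\E|\mathcal G'|\ge2pL$. Since $\|\bu_l\|\ge1$ on $\mathcal G'$,
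\begin{equation}\label{frame}
\sum_{l\in\mathcal G'}\langle\hat\bu_l,\be\rangle^2\le\frac{18\pi M}{p^2L}\|\be\|^2=O(\ln B)\|\be\|^2 .
\end{equation}

\noindent\textbf{Counting}: Given $\bx$, each $n_l$ with $l\in\mathcal G'$ is standard normal. So the expected number of $l\in\mathcal G'$ with $n_l>\sqrt{2\kappa'\ln B}+1$ is at least $LB^{-\kappa'-o(1)}$. By \eqref{dec}, every such $l$ has $s_l>(\sqrt{\omega'}+\sqrt{\kappa'})\sqrt{2\ln B}$ or $\langle\hat\bu_l,\be\rangle>1$. From \eqref{tail} and \eqref{frame} we obtain
\[
B^{-\kappa'-o(1)}\le B^{1-(\sqrt{\omega'}+\sqrt{\kappa'})^2/(1+\gamma)}+O(B^{-\kappa}\ln^2B).
\]
Both exponents on the right are smaller than $-\kappa'$, a contradiction.
\end{proof}

\subsection{Linear weight of a row}
It remains to bound the linear weight of an SS code from below. The entries of $\bA$ may live on very different scales, so we truncate them by means of the following inequality.

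\begin{lemma}\label{l:cube}
Let $D=\sum_l\sigma_ld_l$ with $d_l\ge0$ and independent uniform signs $\sigma_l$. Let $\phi$ and $G$ be odd and non-decreasing, with $G$ concave on $[0,\infty)$. Then
\[
\E\Big[\phi(D)\sum_lG(\sigma_ld_l)\Big]\ge\E[\phi(D)G(D)] .
\]
\end{lemma}
\begin{proof}
Only finitely many values of $\phi$ and $G$ matter. By linearity we may thus take $G(u)=\min(u,t)$ and $\phi(u)=\mathbf 1\{u>z\}$ for $u\ge0$, where $t,z>0$ and $z$ avoids any given finite set. Let
\[
\Psi(z):=\E\Big[\mathbf 1\{D>z\}\sum_l\sigma_l\min(d_l,t)\Big]
\]
and $p(z):=\PP(D>z)$. By symmetry, $\Psi$ is even outside a finite set, and we must show that $\Psi(z)\ge\E[\mathbf 1\{D>z\}\min(D,t)]$. This is clear if all $d_l\le t$.

Otherwise we prove $\Psi(z)\ge tp(z)$, by induction on the number of weights larger than $t$. Remove one such weight $d$, and mark the remaining system with a bar. Conditioning on the removed sign gives
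\[
\Psi(z)-tp(z)=\tfrac12\bar\Psi(|z-d|)+\tfrac12\bar\Psi(z+d)-t\bar p(z+d).
\]
It suffices that $\bar\Psi(u)\ge t\bar p(z+d)$ for both arguments $u$, which lie in $(0,z+d]$. If a weight larger than $t$ remains, this follows from the induction hypothesis. If none remains, then $\bar\Psi(u)=\E[\bar D\mathbf 1\{\bar D>u\}]\ge(z+d)\bar p(z+d)$.
\end{proof}

\begin{lemma}\label{l:w}
Let $f=\sign\langle\ba,\bx\rangle$.

(i) For every $\ba\in\mathbb{R}^N$, $w(f)\ge w_0:=(1-e^{-1})^2/4$.

(ii) For a row $\ba$ of a unimodal ensemble, $\E_\ba w(f)\ge\frac12(1-1/B)$.
\end{lemma}
\begin{proof}
(i) Write $\langle\ba,\bx\rangle=S=\sum_lZ_l$, where $Z_l$ is the entry selected in section $l$. Let $m:=\E f$; we may assume $m^2<1$. Primes denote an independent copy. Put $D_l:=Z_l-Z_l'$ and $D:=S-S'$. Let $G(u):=\sin u$ for $|u|\le\pi/2$, and $G(u):=\sign u$ otherwise.

The sum $\sum_l\E\,G(D_l/t)^2$ is continuous in $t>0$ and vanishes as $t\to\infty$. For small $t$ it equals $\sum_l\PP(D_l\ne0)\ge\PP(f\ne f')=(1-m^2)/2$. After rescaling $\ba$ we can therefore assume that
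\[
V:=\sum_l\E\,G(D_l)^2=(1-m^2)/2 .
\]
Consider $J:=\E[(f-f')\sum_lG(D_l)]$. Conditioning the $l$th term on $(X_l,X_l')$ and using Cauchy--Schwarz gives
\begin{equation}\label{Jup}
J^2\le2V\,(w(f)-m^2)\le w(f)-m^2 .
\end{equation}

For a lower bound, condition on the unordered pairs $\{Z_l,Z_l'\}$. Then $S+S'$ is fixed, the signs of the $D_l$ are independent and uniform, and $f-f'$ is an odd non-decreasing function of $D$. By Lemma~\ref{l:cube},
\begin{align*}
J&\ge\E[(1-ff')|G(D)|]\\
&=\E|G(D)|-m^2+\E[ff'(1-|G(S-S')|)] .
\end{align*}
The function $1-|G|$ is even, continuous, convex on $[0,\infty)$, and decreases from $1$ to $0$. By P\'olya's criterion it is a characteristic function. The last term is thus a mixture of the numbers $|\E fe^{i\theta S}|^2$, and $J\ge\E\,G(D)^2-m^2$.

Next, $\psi:=1-2G^2$ satisfies
\[
\tfrac12\psi(u+v)+\tfrac12\psi(u-v)\le\psi(u)\psi(v).
\]
To check this we may take $0\le u\le v$. If $v\le\pi/2$, use $\psi(\cdot)\le\cos(2\,\cdot)$ on the left. If $u\ge\pi/2$, the right side is $1$. If $u<\pi/2<v$, the right side is $\psi(\pi/2-u)$, which bounds both $\psi(v-u)$ and $\psi(v+u)$ by monotonicity.

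The $D_l$ are independent and symmetric, and $\E\psi(D_l)\ge1-2V\ge0$. By induction, $\E\psi(D)\le\prod_l\E\psi(D_l)\le e^{-2V}$. With $j:=\sqrt{w_0}$ we conclude that
\[
J\ge\tfrac12(1-e^{-(1-m^2)})-m^2\ge j-(1+j)m^2 .
\]
Hence $J^2\ge2jJ-j^2\ge j^2-2j(1+j)m^2\ge w_0-m^2$. Together with \eqref{Jup} this proves (i).

(ii) Fix the type of the row, and assume that the row is not zero, since otherwise $w(f)=1$. Let now $Z_l$ be independent variables with the laws of the entries in each section, and let $S=\sum_lZ_l$. Define odd functions by $g_l(z):=\PP(|S-Z_l|<z)$ and $G(z):=\PP(|S|<z)$ for $z>0$.

For a non-zero section $l$, averaging $\E[f|X_l=i]$ over the entries of the other sections gives $g_l(a_{l,i})$. By Jensen's inequality,
\[
\E_\ba w(f)\ge(1-1/B)\sum_l\E\,g_l(Z_l)^2 .
\]
Sums of independent symmetric unimodal variables are symmetric unimodal (Wintner's theorem, see \cite{DJ}). So $G$ is concave on $(0,\infty)$. Also $g_l\ge G$ there, because shifting such a variable cannot increase the mass of a centered interval. Lemma~\ref{l:cube}, applied given the $|Z_l|$, yields
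\[
\sum_l\E\,g_l(Z_l)^2\ge\E\Big[\sign(S)\sum_lG(Z_l)\Big]\ge\E\,G(|S|).
\]
The right side is $\frac12$, since $G(|S|)$ is uniform in $[0,1]$.
\end{proof}

\section{Non-vanishing gap for $B<\infty$}
We can now state the lower bound for arbitrary matrices.

\begin{theorem}\label{r:all}
Consider a BMS channel with $0<C\le0.07$. There is $a=a(C)>0$ such that, for every $B\ge2$ and every ensemble of real coding matrices,
\[
\Delta(B)\ge a\,B^{-14}.
\]
\end{theorem}

No assumption is made on the spectrum, sparsity, coherence or dynamic range of $\bA$. The bound covers power allocation and spatial coupling, as well as matrices optimized for the channel. Combined with Result~\ref{r:mh}, it shows that on a BEC with $C\le0.07$ the smallest gap over all matrices is $B^{-\Theta(1)}$ as $B\to\infty$.

\begin{proof}
Take $\gamma=C$, $w=w_0$ and $\kappa=14$. Then $\sqrt\omega>0.268$, so $(\sqrt\omega+\sqrt{14})^2>16.07>1.07\cdot15$ and \eqref{cond} holds. Let $B\ge B_0$ and let $R$ be achievable. Since $R\le C$, the rate condition of Proposition~\ref{p:main} holds for large $L$. By Lemma~\ref{l:w}(i), every matrix then has $\cD_C(\bc)\ge MB^{-14}$. Lemma~\ref{l:bec} gives $(C-R)\ln2\ge B^{-14}$.

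For $B<B_0$, choose $k$ with $B^k\ge B_0$. Merge the sections in groups of $k$, taking as new columns the sums of one column from each member of the group. Freeze the fewer than $k$ remaining sections to their most favourable values, and add their contribution to the columns of the first group. We obtain an SS code of section size $B^k$ that achieves the same rate. Thus $(C-R)\ln2\ge B^{-14k}$, and the finitely many $B<B_0$ are absorbed in $a$.
\end{proof}

When the rows are i.i.d., a good erasure channel can be traded for a noisy one and a taller matrix. This removes the restriction on $C$ and improves the exponent.

\begin{theorem}\label{r:iid}
Consider any BMS channel with $C>0$. There is $a=a(C)>0$ such that, for every $B\ge2$,

(i) every ensemble with i.i.d.\ rows has $\Delta(B)\ge aB^{-3}$;

(ii) every unimodal ensemble has $\Delta(B)\ge aB^{-0.284}$.
\end{theorem}

On the BEC, the best exponent among unimodal ensembles therefore lies between $0.2786$ and $0.284$. The min-hash ensemble attains it to within two percent.

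\begin{proof}
Let $H_n$ be the entropy of $n$ code bits given their rows. Then $0\le H_{n+1}-H_n\le\ln2$, so
\[
\E_\bA\cD_C(\bc)=CM\ln2-H_{\lfloor CM\rfloor}+O(\sqrt M).
\]
Fix $\gamma\in(0,1)$, and let $\tilde\bc$ be the encoder with $\lceil CM/\gamma\rceil$ i.i.d.\ rows of the same law. The same formula holds for $\E\,\cD_\gamma(\tilde\bc)$. For achievable $R$, the rate of $\tilde\bc$ tends to $\gamma R/C\le\gamma$. If \eqref{cond} holds and $B$ is large, Lemma~\ref{l:bec} and Proposition~\ref{p:main} give
\[
(C-R)\ln2\ge\frac C\gamma B^{-\kappa}\liminf_{L\to\infty}\PP(w(\tilde\bc)\ge w).
\]
Condition \eqref{cond} holds for small $\gamma$ as soon as
\begin{equation}\label{kappa}
\kappa>\kappa(w):=\frac{(1-\omega)^2}{4\omega},\qquad\omega=\frac w{2\ln2}.
\end{equation}

For (i), take $w=w_0$. The probability is one, and $\kappa(w_0)=2.987\ldots<3$. Small $B$ are handled by merging sections as before, which keeps the rows i.i.d.

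For (ii), note that $\kappa(1/2)=0.2833\ldots$, and fix $w<1/2$ with $\kappa(w)<0.284$. Since $w(\tilde\bc)\le1$, Lemma~\ref{l:w}(ii) shows that the probability is at least $\frac12(1-1/B)-w$. This is bounded away from zero for large $B$. Small $B$ are covered by (i).
\end{proof}

We do not know whether $w_0$ can be replaced by $1/2$ in Lemma~\ref{l:w}(i). If it can, the exponent $0.284$ holds for all ensembles with i.i.d.\ rows. Result~\ref{r:all} then extends, with an exponent depending on $C$, to all $C<1/(4\ln2)$.

\section{Rotational invariant matrices as $B\to+\infty$}
To compare our example with the ensembles of \cite{LFBH}, we need a bound that is uniform over spectra and holds for all $C$.

\begin{theorem}\label{r:rot}
Consider any BMS channel with $C>0$. There is $B_0=B_0(C)$ such that, for $B\ge B_0$, every rotational invariant ensemble has $\Delta(B)\ge B^{-0.16}$.
\end{theorem}

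Hence, on every BEC and for large $B$, the gap of the min-hash ensemble is smaller by a factor of at least $B^{0.118}$ than the gap obtained with any spectrum. The exponent comes from $\kappa(2/\pi)=0.1592\ldots$ in \eqref{kappa}. Here $2/\pi$ is the squared correlation between a Gaussian variable and its sign. In the proof, the random rotation takes over the role of the noise $\bxi$.

\begin{proof}
Fix $w<2/\pi$ and $\kappa\in(\kappa(w),0.16)$, and let $\omega=w/(2\ln2)$. Then $(\sqrt\omega+\sqrt\kappa)^2>1+\kappa$. Let $\bA_0$ be any $n\times N$ matrix with $(1-1/B)Lb\le n\le3Lb$. Let $\bO$ be Haar distributed on the orthogonal group, and let $\bc=\sign(\bA_0\bO\bx)$. We claim that, for large $B$ and $L\ge L_0(B)$,
\begin{equation}\label{claim}
n\ln2-H(\bc|\bO)\ge LB^{-\kappa-o(1)},
\end{equation}
where $o(1)\to0$ as $B\to\infty$, uniformly in $L$, $n$ and $\bA_0$.

The claim implies the result. Indeed, it is enough to consider achievable rates $R\ge C/2$. The set $T$ in the definition of $\cD_C$ then has a size $n$ in the above range with probability tending to one. Apply \eqref{claim} to the rows of $\bA$ indexed by $T$. Rotational invariance and Lemma~\ref{l:bec} give $(C-R)\ln2\ge(R/b)B^{-\kappa-o(1)}$.

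To prove \eqref{claim} we may assume that $\bA_0$ has unit rows, since replacing a zero row cannot decrease $H(\bc|\bO)$.

\noindent\textbf{An estimate of the rotated message}: Let $\hat\bx:=\bx/\sqrt L$ and $\bg:=\chi\bO\hat\bx$, where $\chi$ is an independent chi variable with $N$ degrees of freedom. Then $\bg\sim\mathcal N(0,\bI_N)$ and $\bc=\sign(\bA_0\bg)$, so $\E\,\bg\bc^\intercal=\sqrt{2/\pi}\,\bA_0^\intercal$. By Bessel's inequality, $\frac2\pi\bA_0\bA_0^\intercal\preceq\E\bc\bc^\intercal$.

Choose $\eta>0$ and $w'$ with $w<w'<\frac2\pi\frac{1-\eta}{1+\eta}$. Let $\mathbf P$ project on the eigenspaces of $\E\bc\bc^\intercal$ with eigenvalue at most $1+\eta$. By Lemma~\ref{l:coup}(ii) with $\gamma=1/2$, there is $\delta=\delta(\eta)>0$ such that either $H(\bc)\le n(\ln2-\delta)$, or
\[
t:=\Tr(\mathbf P\bA_0\bA_0^\intercal)\ge(1-\eta)n .
\]
In the first case \eqref{claim} holds. In the second, the vector $\bh:=\bA_0^\intercal\mathbf P\bc$ has $\E\langle\bh,\bg\rangle=\sqrt{2/\pi}\,t$ and $\E\|\bh\|^2\le(1+\eta)t$.

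Let $\hat\bh:=\bh/\|\bh\|$, or the first row of $\bA_0$ if $\bh=0$, and put $Z:=\langle\hat\bh,\bg\rangle$. Cauchy--Schwarz gives $\E Z_+^2\ge\frac2\pi\frac{1-\eta}{1+\eta}n$. On the other hand, $|Z|$ is at most the norm of the projection of $\bg$ on the row space of $\bA_0$. Thus $\E Z^4\le3n^2$, and $\PP(Z^2>2n)\to0$ as $L\to\infty$. By the Paley--Zygmund inequality, for large $L$,
\begin{equation}\label{PZ}
\PP(\sqrt{w'n}\le Z\le\sqrt{2n})\ge2p
\end{equation}
with a constant $p=p(w',\eta)>0$.

\noindent\textbf{A test for dependence}: The vector $\bzeta:=\sqrt N\,\bO^\intercal\hat\bh$ is a function of $(\bc,\bO)$. Set
\begin{align*}
\tau&:=(\sqrt\omega+\sqrt\kappa)\sqrt{2\ln B},\\
s&:=\tfrac12\PP\big(\mathcal N(0,1)>\sqrt{2\kappa\ln B}\big)=B^{-\kappa-o(1)} .
\end{align*}
Let $\mathcal E$ be the event that at least $k:=\lceil sL\rceil$ coordinates of $\bzeta$ exceed $\tau$.

If $\bc$ and $\bO$ were independent, $\bzeta$ would be uniform on the sphere of radius $\sqrt N$. Its inner product with a unit vector would exceed $u\ge0$ with probability at most $e^{-u^2/2}$ \cite[Lemma 2.2]{Ball}. Apply this to the normalized indicator of each set of $k$ coordinates. For large $B$, the probability of $\mathcal E$ would be at most
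\[
\tbinom Nk e^{-k\tau^2/2}\le\big(eB^{1-(\sqrt\omega+\sqrt\kappa)^2}/s\big)^k\le e^{-k}.
\]

Under the true law, condition on $(\bx,\bg)$. This fixes $\hat\bh$, and $\bO$ is Haar distributed subject to $\bO\hat\bx=\bg/\|\bg\|$. So $\langle\bzeta,\hat\bx\rangle=\sqrt NZ/\|\bg\|$, and the component of $\bzeta$ orthogonal to $\hat\bx$ has a uniform direction. Write that component as a multiple of $\bxi-\langle\bxi,\hat\bx\rangle\hat\bx$, with an independent $\bxi\sim\mathcal N(0,\bI_N)$. Both $\|\bg\|^2/N$ and $\|\bxi\|^2/N$ tend to one. On the event in \eqref{PZ}, for all $j$ in the support of $\bx$,
\[
\zeta_j=Z/\sqrt L+\varepsilon_1+\big(\sqrt{1-Z^2/N}+\varepsilon_2\big)\xi_j ,
\]
where $\varepsilon_1,\varepsilon_2$ do not depend on $j$ and vanish in probability as $L\to\infty$.

For large $B$ we have $Z/\sqrt L\ge\sqrt{2\omega\ln B}+1$ and $Z^2/N\le6b/B$. So $\xi_j>\sqrt{2\kappa\ln B}$ implies $\zeta_j>\tau$ once $\varepsilon_1,\varepsilon_2$ are small. The number of such $j$ is binomial with mean $2sL$. Hence $\PP(\mathcal E)\ge p$ for large $L$.

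The data processing inequality now gives $I(\bc;\bO)\ge pk-\ln2$. Since $H(\bc|\bO)\le n\ln2-I(\bc;\bO)$, this proves \eqref{claim}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{JB} A. Joseph and A. R. Barron, ``Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{BK} J. Barbier and F. Krzakala, ``Approximate message-passing decoder and capacity achieving sparse superposition codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{RGV} C. Rush, A. Greig, and R. Venkataramanan, ``Capacity-achieving sparse superposition codes via approximate message passing decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{BDM} J. Barbier, M. Dia, and N. Macris, ``Universal sparse superposition codes with spatial coupling and GAMP decoding,'' arXiv:1707.04203.
\bibitem{BBD} E. Biyik, J. Barbier, and M. Dia, ``Generalized approximate message-passing decoder for universal sparse superposition codes,'' arXiv:1701.03590.
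\bibitem{HLFB} T. Hou, Y. Liu, T. Fu, and J. Barbier, ``Sparse superposition codes under VAMP decoding with generic rotational invariant coding matrices,'' in \emph{Proc. IEEE ISIT}, 2022.
\bibitem{LFBH} Y. Liu, T. Fu, J. Barbier, and T. Hou, ``Sparse superposition codes with rotational invariant coding matrices for memoryless channels,'' arXiv:2205.08980.
\bibitem{Xu} Y. Xu, Y. Liu, S. Liang, T. Wu, B. Bai, J. Barbier, and T. Hou, ``Capacity-achieving sparse regression codes via vector approximate message passing,'' arXiv:2303.08406.
\bibitem{LXH} Y. Liu, Y. Xu, and T. Hou, ``The error probability of spatially coupled sparse regression codes over memoryless channels,'' arXiv:2409.05745.
\bibitem{RV} C. Rush and R. Venkataramanan, ``The error probability of sparse superposition codes with approximate message passing decoding,'' arXiv:1712.06866.
\bibitem{Gal} R. G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
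\bibitem{SU} I. Sason and R. Urbanke, ``Parity-check density versus performance of binary linear block codes over memoryless symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{PV} Y. Polyanskiy and S. Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{GL} C. Gotsman and N. Linial, ``Spectral properties of threshold functions,'' \emph{Combinatorica}, vol. 14, 1994.
\bibitem{KK} N. Keller and O. Klein, ``Biased halfspaces, noise sensitivity, and local Chernoff inequalities,'' arXiv:1710.07429.
\bibitem{FW} X. Fang and T. Wang, ``A two-regime Khintchine inequality and an improved bound on the degree-1 Fourier weight for linear threshold functions,'' arXiv:2608.27908.
\bibitem{Bro} A. Z. Broder, ``On the resemblance and containment of documents,'' in \emph{Proc. Compression and Complexity of Sequences}, 1997.
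\bibitem{LK} P. Li and A. C. K\"onig, ``b-bit minwise hashing,'' in \emph{Proc. WWW}, 2010.
\bibitem{Sho} A. Shokrollahi, ``Raptor codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{RP} H. Roozbehani and Y. Polyanskiy, ``On low density majority codes,'' arXiv:1906.09812.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017.
\bibitem{WZ} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{OV} F. Otto and C. Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol. 173, 2000.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Tro} J. A. Tropp, ``Column subset selection, matrix factorization, and eigenvalue optimization,'' arXiv:0806.4404.
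\bibitem{DJ} S. Dharmadhikari and K. Joag-Dev, \emph{Unimodality, Convexity, and Applications}. Academic Press, 1988.
\bibitem{Ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge Univ. Press, 1997.
\end{thebibliography}
\end{document}
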